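# Polynomial-size conic quadratic formulations for on/off costs with rational powers and coefficients of any sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give exact conic quadratic formulations for the convex hull of an on/off decision with a bounded scalar activity level and a continuous, possibly nonconvex, cost. Suppose the cost is a sum of $k$ rational powers with coefficients of any sign, and the numerators and common denominator of the exponents are at most $d$ in absolute value. Then $O(k^5\log d)$ variables and constraints suffice. For a ratio of two such sums, $O(k^7\log d)$ suffice. We also treat sums of bounded products of rational powers of polynomials, where the polynomials have rational coefficients and are positive inside the range of the activity. For these costs the size is polynomial in the encoding length and in the largest absolute value of an exponent. The formulations have real coefficients, whose bit length we do not bound.

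*Keywords:* Perspective reformulation; Conic quadratic integer programming; Signomials; Extended formulations

## 1. Introduction

We study activities that are either switched off or run at a level $y\in[\ell,u]$ at a nonlinear cost $f(y)$. Machine-job assignment with controllable processing times is a typical application, with $y$ the compression of a job on a machine. For $f(y)=y^{a/b}$ with $a\ge b$, Aktürk, Atamtürk and Gürel [1] identify the convex hull of this disjunction and write it with $O(\log a)$ conic quadratic constraints. Their formulation is as strong as possible for one activity, and its size is polynomial in the number of digits of the exponent. This raises the question of which other costs admit a formulation with both properties.

A sum of convex powers can be handled term by term. That approach fails when some terms are concave, even if their sum is convex. For rational $p>0$, the cost

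$$f(y)=\frac{y^2}{2}-\frac{2y^{2+p}}{(1+p)(2+p)}+\frac{y^{2+2p}}{(1+2p)(2+2p)}$$

is increasing and convex on $y\ge 0$, with $f''(y)=(1-y^p)^2$. Its convexity rests on a cancellation that the composition rules of conic quadratic modeling [2,3] do not recognize. The same difficulty arises for ratios such as $y^p/(1+y^p)$, and for products of powers of the compression and of the remaining processing time.

Here we show that such cancellations do not prevent a small exact formulation. For a continuous signomial cost, that is, a sum of rational powers with coefficients of any sign, we describe the convex hull with a number of constraints that is polynomial in the number of terms and linear in the number of digits of the exponents. The same holds for continuous ratios of signomials. We then obtain a polynomial bound for sums of bounded products of powers of positive rational polynomials. This last bound also depends polynomially on the magnitude of the exponents. None of the results requires convexity. They count variables and constraints, and allow real coefficients.

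Perspective functions and hulls of convex disjunctions are developed in [4–6]. Wang [7] and Blanco and Martínez-Antón [8] study small conic quadratic representations of weighted geometric means and power cones. Fawzi, Saunderson and Parrilo [9] give small approximate representations of the logarithm and other operator monotone functions.

Two earlier results are closest to ours. Scheiderer [10] proves that every closed convex semialgebraic set in the plane is conic quadratic representable; see [11] for curves in higher dimension. This gives the existence of a formulation for our costs, but no bound on its size. The curves that arise here can have degree exponential in the length of the input. Averkov and Scheiderer [12] describe the convex hull of a curve with $k$ monomial coordinates of degree at most $d$ by $O(d)$ matrix inequalities of order $\lfloor k/2\rfloor+1$. For a signomial cost this yields a semidefinite formulation that is exponential in the number of digits of the exponents. Moreover, the joint hull of four distinct nonconstant powers has no conic quadratic formulation of any size [12,13], so the powers cannot simply be convexified together. We know of no earlier conic quadratic formulation of polynomial size for the classes treated here.

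Several of our tools are borrowed. The passage from certificates for tangent inequalities to formulations follows Gouveia, Parrilo and Thomas [14] and Scheiderer [10], who also absorbs error terms into a dominant square. We adapt knot insertion for splines [15] and degree elevation in Chebyshev spaces [16]. Koiran, Portier and Tavenas [17] use Wronskians to count real zeros of sums of products of powers, as we do in Section 4.2.

Section 2 defines the sets and states the two theorems. Section 3 treats signomials and their ratios. Section 4 builds on that case to treat sums of products of powers.

## 2. Problem definition

For $0\le\ell<u<\infty$ and a continuous function $f$ on $[\ell,u]$, let

$$C_f=\{(0,0,t):t\ge0\}\ \cup\ \{(1,y,t):\ell\le y\le u,\ t\ge f(y)\}.$$

With profits $\bar h_{ij}$, regular processing times $\bar p_{ij}$ and capacities $\bar c_i$, the assignment problem of [1] with general compression costs is

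$$\max\Big\{\sum_{i,j}(\bar h_{ij}x_{ij}-t_{ij}):\ \sum_j(\bar p_{ij}x_{ij}-y_{ij})\le\bar c_i,\ \ \sum_i x_{ij}\le1,\ \ (x_{ij},y_{ij},t_{ij})\in C_{f_{ij}}\Big\}.$$

If $f$ is convex, then $C_f$ is the set of points of $\operatorname{conv}(C_f)$ with $x\in\{0,1\}$. A description of the hull then gives a strong reformulation of this problem, or of any other that contains $C_f$. If $f$ is not convex, the hull is the tightest convex relaxation of $C_f$, and its section at $x=1$ is the epigraph of the convex envelope of $f$.

A *conic quadratic formulation* of a set is a system whose solutions project exactly onto that set. It consists of linear constraints and hyperbolic inequalities

$$\omega_0^2\le\omega_1\omega_2,\qquad \omega_1,\omega_2\ge0,$$

where the $\omega_i$ are affine functions of the variables with real coefficients. Each hyperbolic inequality is a three-dimensional second-order cone constraint. The *size* of the formulation is the number of variables plus the number of constraints.

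**Theorem 1.** *Let $g$ and $h\not\equiv0$ be real linear combinations of $y^{a_1/b},\dots,y^{a_k/b}$, where $a_1,\dots,a_k$ and $b\ge1$ are integers. Put $d=\max\{2,b,|a_1|,\dots,|a_k|\}$. If $f=g/h$ extends continuously to $[\ell,u]$, then $\operatorname{conv}(C_f)$ has a conic quadratic formulation of size $O(k^7\log d)$. If $h=1$, the size is $O(k^5\log d)$.*

The implied constants are absolute. In particular, they do not depend on the coefficients, on $\ell$ or on $u$. The degree argument of Fawzi and Safey El Din [18, Section 5] shows that order $\log d$ constraints can be necessary already for a single power.

**Theorem 2.** *Let $\ell$ and $u$ be rational, and let*

$$f(y)=\sum_{i=1}^k c_i\prod_{j=1}^n q_j(y)^{p_{ij}}.$$

*Here the $c_i$ are real, the $p_{ij}$ are rational, and the $q_j$ are polynomials with rational coefficients that are positive on $(\ell,u)$. Assume that each of the $k$ products is bounded on $(\ell,u)$, and extend $f$ continuously to $[\ell,u]$. Let $L\ge2$ bound every $|p_{ij}|$, and also the total binary encoding length of $\ell$, $u$, the $p_{ij}$ and the full coefficient lists of the $q_j$. Then $\operatorname{conv}(C_f)$ has a conic quadratic formulation of size $L^{O(1)}$, independently of the $c_i$.*

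## 3. Conic reformulations for signomials and their ratios

We first reduce the problem to writing the gap between $f$ and each of its tangents as a sum of weighted squares. The weights must come from one short list that serves all tangents. We then construct that list.

### 3.1. Certifying the tangent inequalities

Let $J$ be a bounded open interval. For $y,r\in J$ write $\Delta y=y-r$ and $\Delta v=v(y)-v(r)$. For differentiable $f$ put

$$D_f(y,r)=f(y)-f(r)-f'(r)(y-r).$$

A *block* is a pair $(w,v)$ of real functions on $J$ with $w\ge0$. The functions need not be continuous. For a finite set $\mathcal B$ of blocks, let $\Sigma(\mathcal B)$ be the cone of finite sums of functions

$$w(y)\,\big(\lambda+\lambda' v(y)\big)^2,\qquad (w,v)\in\mathcal B,\quad \lambda,\lambda'\in\mathbb R.$$

We say that $\mathcal B$ *certifies* $H(y,r)$ if $H(\cdot,r)\in\Sigma(\mathcal B)$ for every $r\in J$. For example, $(w,v)$ certifies $w(y)(\Delta v)^2$. Functions certified by $\mathcal B$ may be added, and multiplied by nonnegative functions of $r$, without enlarging $\mathcal B$. We always include the block $(1,y)$, which certifies $(\Delta y)^2$.

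The cone $\Sigma(\mathcal B)$ is closed under pointwise limits. Indeed, each block contributes a function $w\cdot(1,v)X(1,v)^\top$ with $X$ positive semidefinite. These contributions are nonnegative, so they are pointwise bounded along a convergent sequence. If $v$ takes two different values where $w>0$, this bounds $X$. Otherwise the contributions are bounded nonnegative multiples of $w$. In both cases a subsequence converges block by block.

**Proposition 1.** *Let $\ell=\gamma_0<\dots<\gamma_\nu=u$. Suppose that on each interval $J_i=(\gamma_{i-1},\gamma_i)$, either $f$ is concave or a set $\mathcal B_i$ certifies $D_f$. Then $\operatorname{conv}(C_f)$ has a conic quadratic formulation of size $O(\nu+\sum_i|\mathcal B_i|)$.*

**Proof.** For each interval of the second kind, consider the space of functions on $J_i$ spanned by $1$, the identity, $f$, and $w,wv,wv^2$ for $(w,v)\in\mathcal B_i$. Introduce as variables the coordinates of a linear functional $\Lambda_i$ on this space. There are at most $3|\mathcal B_i|+3$ of them. Let $x_i,y_i,t_i$ be the values of $\Lambda_i$ at $1$, the identity and $f$. Impose

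$$\gamma_{i-1}x_i\le y_i\le\gamma_ix_i,\qquad \Lambda_i(wv)^2\le\Lambda_i(w)\Lambda_i(wv^2),\qquad \Lambda_i(w),\ \Lambda_i(wv^2)\ge0 \tag{1}$$

for all $(w,v)\in\mathcal B_i$. With further variables $\lambda_0,\dots,\lambda_\nu\ge0$, impose

$$x=\sum_j\lambda_j+\sum_ix_i\le1,\qquad y=\sum_j\lambda_j\gamma_j+\sum_iy_i,\qquad t\ge\sum_j\lambda_jf(\gamma_j)+\sum_it_i. \tag{2}$$

The projection onto $(x,y,t)$ is convex and contains $C_f$. For $x=0$, set all new variables to zero. For $x=1$ and $y$ in a certified interval, let $\Lambda_i$ be evaluation at $y$. If $y$ is one of the $\gamma_j$, or lies in an interval where $f$ is concave, use only the $\lambda_j$.

Conversely, (1) gives $x_i\ge0$ and makes $\Lambda_i$ nonnegative on $\Sigma(\mathcal B_i)$. Applying $\Lambda_i$ to $D_f(\cdot,r)$ yields

$$t_i\ge x_if(r)+f'(r)(y_i-rx_i),\qquad r\in J_i.$$

If $x_i=0$, then $y_i=0$ and $t_i\ge0$. Suppose $x_i>0$. Since $D_f\ge0$, the continuous function $f$ is convex on $[\gamma_{i-1},\gamma_i]$, where it is the supremum of its tangents at interior points. Hence $t_i\ge x_if(y_i/x_i)$. Thus (2) expresses $(x,y,t)$ as a convex combination of points of $C_f$ plus a nonnegative multiple of $(0,0,1)$. $\square$

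For $f(y)=y^3$ we have $D_f=(y+2r)(\Delta y)^2$, which is certified by $(1,y)$ and $(y,y)$. The two hyperbolic inequalities in (1) are then those used for the cubic cost in [1, Table 2].

### 3.2. Reducing the exponents to arithmetic progressions

By Descartes' rule, a nonzero combination of $n+1$ integer powers of $s$ has at most $n$ positive zeros. Zeros are always counted with multiplicity.

Let $B$ be a set of $n+1$ integers and $Z$ a multiset of $n$ positive numbers. Some nonzero combination of the powers $s^a$, $a\in B$, vanishes on $Z$. By Descartes' rule, none of its coefficients is zero and it has no other positive zero. It is therefore unique up to scale. Let $\Phi_{B,Z}$ be the one with highest coefficient $1$. Its lowest coefficient has sign $(-1)^n$. For an arithmetic progression $B=\{j,j+\delta,\dots,j+n\delta\}$,

$$\Phi_{B,Z}(s)=s^j\prod_{\zeta\in Z}(s^\delta-\zeta^\delta). \tag{3}$$

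**Proposition 2.** *Let $A$ be a set of $n+1\ge3$ integers. There is a family $\mathcal P$ of at most $3n^2\lceil\log_2(\max A-\min A)\rceil$ arithmetic progressions of $n+1$ integers with the following property. For every $Z$, the function $\Phi_{A,Z}$ is a nonnegative combination of the $\Phi_{B,Z}$, $B\in\mathcal P$.*

**Proof.** Let $B$ be any set of $n+1$ integers, and let $c\notin B$ be an integer between $\min B$ and $\max B$. Obtain $B^+$ and $B^-$ from $B\cup\{c\}$ by deleting the smallest and the largest element, respectively. Let $\lambda>0$ be the ratio of the lowest coefficients of $\Phi_{B,Z}$ and $\Phi_{B^-,Z}$. Then

$$\Phi_{B,Z}=\Phi_{B^+,Z}+\lambda\,\Phi_{B^-,Z}, \tag{4}$$

because the difference of the two sides has at most $n$ terms and vanishes on $Z$.

Call $n+1$ consecutive elements of a finite set a *window* of that set. Suppose that a set of integers $T\supseteq B$ has the same minimum and maximum as $B$. Insert the elements of $T\setminus B$ one at a time and apply (4). This writes $\Phi_{B,Z}$ as a nonnegative combination of the $\Phi_{B',Z}$, where $B'$ runs over the windows of $T$.

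Multiplying by a power of $s$, we may assume that $\min A=0$. Put $e=\lceil\log_2\max A\rceil$ and

$$T_\delta=(A\cup\delta\mathbb Z)\cap[0,\max A],\qquad \delta=2^e,2^{e-1},\dots,1.$$

Call a window of $T_\delta$ *regular* if it is contained in $\delta\mathbb Z$. It is then a progression with difference $\delta$.

Start with $A$, which is an irregular window of $T_{2^e}$. In passing from $2\delta$ to $\delta$, expand each irregular window $B$ into the windows of $T_\delta\cap[\min B,\max B]$. Put the regular ones into $\mathcal P$ and keep the others for the next step. All windows of $T_1$ are regular, so the process ends with the required combination. The windows produced do not depend on $Z$.

An irregular window of $T_{2\delta}$ contains some $a\in A\setminus2\delta\mathbb Z$, and so lies in $(a-2n\delta,a+2n\delta)$. This interval contains at most $4n$ multiples of $\delta$, and hence at most $3n$ regular windows of $T_\delta$. There are at most $n$ choices of $a$, and there are $e$ steps. $\square$

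### 3.3. Conic quadratic representation

If $Z$ contains a point $r$ twice, then (3) has the square factor $(s^\delta-r^\delta)^2$. To obtain blocks that do not depend on $r$, we place all the other zeros at the ends of the interval.

We use two classical facts on the Wronskians $W_l=\det(G_i^{(j)})_{i,j=0}^l$ of analytic functions $G_0,G_1,\dots$ on an interval. If $G_0,\dots,G_l$ are linearly independent, then $W_l\not\equiv0$. If none of $W_0,\dots,W_l$ has a zero in the interval, then every nonzero combination of $G_0,\dots,G_l$ has at most $l$ zeros there. The second fact is Pólya's criterion; see [19, Chapter XI].

**Proposition 3.** *Let $f$ be as in Theorem 1 and not affine. Then $(\ell,u)$ can be cut into at most $2k^4$ intervals, or $2k^2$ if $h=1$, so that on each of them either $f''<0$ or $O(k^3\log d)$ blocks certify $D_f$.*

**Proof.** Substitute $y=s^b$ and put

$$G_0(s)=h(s^b),\qquad G_1(s)=s^bh(s^b),\qquad G_2(s)=g(s^b).$$

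These functions are linearly independent. Their exponents lie in $A=\{a_i,\ a_i+b:1\le i\le k\}$. Write $|A|=n+1$, so that $3\le n+1\le2k$, and note that $\max A-\min A\le3d$. Choose monomials $G_3,\dots,G_n$ that complete a basis of $\operatorname{span}\{s^a:a\in A\}$. Let $V_l=\operatorname{span}\{G_0,\dots,G_l\}$.

A Wronskian of monomials is a multiple of a monomial. By multilinearity, each $W_l$ has at most $k^3$ terms, and at most $k$ terms if $h=1$. Cut $(\ell^{1/b},u^{1/b})$ at the zeros of $W_0,\dots,W_n$. Descartes' rule gives the stated number of intervals.

Let $(\alpha,\beta)$ be one of them. On it $G_0=W_0$ has no zero, and a nonzero element of $V_l$ has at most $l$ zeros. For $r\in(\alpha,\beta)$ define

$$P_r(s)=|G_0(s)|\,D_f(s^b,r^b).$$

This is a nonzero element of $V_2$ with a double zero at $r$. The zero cannot be triple, so $f''(r^b)\ne0$. Thus $f''$ has constant sign on $(\alpha^b,\beta^b)$. Assume that the sign is positive, so that $P_r\ge0$. Fix $r$ and choose $\alpha<\alpha'<r<\beta'<\beta$.

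Suppose that $l<n$ and that a nonzero $P\in V_l$ is nonnegative on $[\alpha',\beta']$, with a multiset $Z$ of $l$ zeros there. For $\gamma\in\{\alpha',\beta'\}$, a dimension count gives a nonzero $P^\gamma\in V_{l+1}$ that vanishes on $Z$ with one more copy of $\gamma$ added. Neither $P$ nor $P^\gamma$ has further zeros in $(\alpha,\beta)$. Hence $P^\gamma/P$ is analytic and vanishes only at $\gamma$. Scale $P^\gamma$ so that this quotient equals $1$ at the other end of $[\alpha',\beta']$. Then $P^\gamma\ge0$ on $[\alpha',\beta']$. The quotient $(P-P^{\alpha'}-P^{\beta'})/P$ vanishes at both ends, so its numerator is an element of $V_{l+1}$ with $l+2$ zeros. Therefore

$$P=P^{\alpha'}+P^{\beta'}.$$

Apply this step repeatedly, starting from $P_r\in V_2$. We obtain $P_r$ as a sum of elements of $V_n$ that are nonnegative on $[\alpha',\beta']$. Each is a multiple of some $\Phi_{A,Z}$, where $Z$ consists of two copies of $r$, $i$ copies of $\alpha'$ and $n-2-i$ copies of $\beta'$. For a fixed $Z$ of this kind, all the functions (3) have the same sign on $[\alpha',\beta']$. Proposition 2 therefore gives

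$$P_r(s)=\sum_{(j,\delta)\in\mathcal P}\ \sum_{i=0}^{n-2}\lambda_{j\delta i}\;s^j(s^\delta-\alpha'^{\,\delta})^i(\beta'^{\,\delta}-s^\delta)^{n-2-i}\,(s^\delta-r^\delta)^2 \tag{5}$$

with $\lambda_{j\delta i}\ge0$. Here a progression is indexed by its first term and its difference.

Let $\alpha'\to\alpha$ and $\beta'\to\beta$. Evaluating (5) at a fixed $s\in(\alpha,\beta)$, $s\ne r$, shows that the coefficients remain bounded. Passing to a subsequence, we obtain (5) with $\alpha,\beta$ in place of $\alpha',\beta'$. Hence $D_f$ is certified on $(\alpha^b,\beta^b)$ by the blocks

$$w=\frac{s^j(s^\delta-\alpha^\delta)^i(\beta^\delta-s^\delta)^{n-2-i}}{|G_0(s)|},\qquad v=s^\delta,\qquad\text{where } s=y^{1/b}.$$

Their number is $(n-1)|\mathcal P|=O(k^3\log d)$. $\square$

**Proof of Theorem 1.** If $f$ is affine, apply Proposition 1 with $\nu=1$. Otherwise combine Propositions 1 and 3. $\square$

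In the next section we need certificates that hold on the whole interval.

**Proposition 4.** *If $f$ is as in Theorem 1 and is convex, then $O(k^7\log d)$ blocks certify $D_f$ on $(\ell,u)$.*

**Proof.** We may assume that $f$ is not affine. It is analytic on $(\ell,u)$, since its singularities there are removable. Every interval $J=(\alpha,\beta)$ of Proposition 3, now written in the variable $y$, is certified. Extend its blocks by zero outside $J$. Add blocks with $v=0$ and weights $(y-\alpha)\mathbf 1_J$ and $(\beta-y)\mathbf 1_J$. For each cut point, add a block with $v=0$ whose weight is the indicator of that point.

Fix $r\in(\ell,u)$. The last blocks account for the nonnegative values of $D_f(\cdot,r)$ at the cut points. It remains to treat its restriction to an interval $J$ with $r\notin J$. Let $\gamma$ be the end of $J$ nearest to $r$. By closedness, $D_f(\cdot,\gamma)\mathbf 1_J$ belongs to the cone. The difference $D_f(\cdot,r)-D_f(\cdot,\gamma)$ is the tangent at $\gamma$ minus the tangent at $r$. By convexity this affine function is nonnegative on $J$, so it is a nonnegative combination of $y-\alpha$ and $\beta-y$. $\square$

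## 4. Conic reformulations for sums of products of powers

The costs of Theorem 2 involve powers of several different polynomials, so the substitution of Section 3 does not apply. We approximate $f$ by a signomial on each of a small number of intervals. To keep the formulation exact, we also certify the remainder, at the expense of a small part of the curvature of $f$.

### 4.1. Certifying a remainder

Let $g$ be twice continuously differentiable on $J$, and let $K>0$. We say that $\mathcal B$ *controls $g$ with constant $K$* if $|g|\le K$ on $J$ and $\mathcal B$ certifies

$$K(\Delta y)^2+D_g,\qquad K(\Delta y)^2-D_g,\qquad K^2(\Delta y)^2-(\Delta g)^2.$$

This implies $|g'|\le K$ and $|g''|\le2K$. The constant may always be increased. For $\lambda\ne0$, the same blocks control $\lambda g$ with constant $|\lambda|K$. The notion is unchanged by translating or reflecting the variable.

**Proposition 5.**

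(a) *Let $G$ be a ratio as in Theorem 1 with $|G|,|G'|,|G''|\le K$ on $J=(\ell,u)$. Then $k^{O(1)}\cdot O(\log d)$ blocks control $G$ with constant $2K$.*

(b) *If $g_1$ and $g_2$ are controlled with constant $K$, then $g_1\pm g_2$ are controlled with constant $2K$.*

(c) *Let $g$ be controlled on $J$ with constant $K\ge1$, and let $G$ be controlled with constant $K'$ on an open interval containing $g(J)$. Then $G\circ g$ is controlled with constant $2K^2K'$.*

(d) *If $g_1$ and $g_2$ are controlled with constants $K_1$ and $K_2$, then $g_1g_2$ is controlled with constant $\kappa K_1K_2$, where $\kappa$ is absolute.*

*In (b)–(d), the number of blocks is at most the sum of the numbers for the two given functions plus $O(1)$.*

**Proof.** (a) The functions $\tfrac K2y^2\pm G$ and $2K^2y^2-G^2$ are convex. They are ratios as in Theorem 1, with $O(k^2)$ exponents and with $d$ replaced by at most $4d$. By Proposition 4, the functions $\tfrac K2(\Delta y)^2\pm D_G$ and $2K^2(\Delta y)^2-D_{G^2}$ are certified. Since $(\Delta G)^2=D_{G^2}-2G(r)D_G$, we have

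$$3K^2(\Delta y)^2-(\Delta G)^2=\big[2K^2(\Delta y)^2-D_{G^2}\big]+\big[K^2(\Delta y)^2+2G(r)D_G\big].$$

The second bracket is certified because $|G(r)|\le K$.

(b) The map $g\mapsto D_g$ is linear, and

$$4K^2(\Delta y)^2-\big(\Delta(g_1\pm g_2)\big)^2=2\sum_{i=1}^2\big[K^2(\Delta y)^2-(\Delta g_i)^2\big]+\big(\Delta(g_1\mp g_2)\big)^2.$$

It suffices to add the blocks $(1,g_1\mp g_2)$.

(c) Compose the blocks for $G$ with $g$. The resulting blocks certify

$$K'(\Delta g)^2\pm D_G(g(y),g(r))\qquad\text{and}\qquad K'^2(\Delta g)^2-\big(\Delta(G\circ g)\big)^2.$$

Adding multiples of $K^2(\Delta y)^2-(\Delta g)^2$ replaces $(\Delta g)^2$ by $K^2(\Delta y)^2$ in these expressions. Finally,

$$D_{G\circ g}(y,r)=G'(g(r))\,D_g(y,r)+D_G(g(y),g(r)),$$

and $|G'|\le K'$. Hence $(KK'+K^2K')(\Delta y)^2\pm D_{G\circ g}$ are certified.

(d) Scale so that $K_1=K_2=1$, and write $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$. By (a) and a translation, $O(1)$ blocks control the square function on $(-3,3)$ with an absolute constant. Now apply (b) and (c). All steps reuse the given blocks for $g_1$ and $g_2$. $\square$

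The curvature of $f$ may vanish at an end of the interval. The next proposition certifies a remainder by using curvature that vanishes there to a prescribed order. We write $z$ for the variable.

**Proposition 6.** *Let $J\subseteq(0,1)$, let $\mathcal B$ control $g$ on $J$ with constant $\varepsilon$, and let $\mu\ge2$ be an integer. Put*

$$F(z)=z^\mu g(z)+\varepsilon z^\mu+2\varepsilon z^{\mu+1}.$$

*Then $|\mathcal B|+2\mu$ blocks certify $D_F$, and $F''(z)\le6\mu^2\varepsilon z^{\mu-2}$ on $J$.*

**Proof.** Direct expansion gives

$$\begin{aligned}D_F={}&(g(z)+\varepsilon)\,D_{z^\mu}+r^\mu\big[\varepsilon(\Delta z)^2+D_g\big]+\mu r^{\mu-1}\big[\varepsilon(\Delta z)^2+\Delta z\,\Delta g\big]\\&+\varepsilon\big[2D_{z^{\mu+1}}-(r^\mu+\mu r^{\mu-1})(\Delta z)^2\big].\end{aligned}$$

For every integer $\nu\ge2$,

$$D_{z^\nu}=(\Delta z)^2\sum_{j=0}^{\nu-2}(j+1)\,r^jz^{\nu-2-j}. \tag{6}$$

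By (6), the first term is certified by the blocks $((g+\varepsilon)z^j,z)$, $0\le j\le\mu-2$. The second is certified by $\mathcal B$. For the third, add the block $(1,\varepsilon z+g)$ and use

$$2\varepsilon\big[\varepsilon(\Delta z)^2+\Delta z\,\Delta g\big]=(\varepsilon\Delta z+\Delta g)^2+\big[\varepsilon^2(\Delta z)^2-(\Delta g)^2\big].$$

By (6) again, $2D_{z^{\mu+1}}$ contains the summand $2\mu r^{\mu-1}(\Delta z)^2$, and $2\mu r^{\mu-1}\ge r^\mu+\mu r^{\mu-1}$. So the fourth term is certified by the blocks $(z^j,z)$, $0\le j\le\mu-1$.

The bounds $|g|,|g'|\le\varepsilon$ and $|g''|\le2\varepsilon$ give $F''\le(4\mu^2+2\mu+2)\varepsilon z^{\mu-2}\le 6\mu^2\varepsilon z^{\mu-2}$. $\square$

### 4.2. Bounding the curvature from below

Let $f$ be as in Theorem 2. Call a quantity *polynomial* if it is at most $L^{O(1)}$, and *moderate* if its absolute value is at most $2^{L^{O(1)}}$. All implied constants are absolute. A product of polynomially many moderate quantities is moderate.

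It suffices to verify the hypothesis of Proposition 1 with polynomially many intervals and blocks. That hypothesis is unaffected by affine changes of the variable, by adding an affine function to $f$, and by multiplying $f$ by a positive number. We use this freedom to normalize $f$.

Treat the two halves of $[\ell,u]$ separately. Map the half under consideration onto $[0,1]$, sending its outer end to $0$. Factor the largest power of $y$ out of each $q_j$, and keep the name $q_j$ for the quotient. Then

$$f=\sum_{i=1}^kc_i\psi_i,\qquad \psi_i(y)=y^{\pi_i}\prod_{j=1}^nq_j(y)^{p_{ij}},\qquad q_j>0\ \text{on }[0,1]. \tag{7}$$

Boundedness gives $\pi_i\ge0$. The $\pi_i$ and all encoding lengths are polynomial.

We may assume that $f$ is not affine. Keep a subfamily of the $\psi_i$ whose second derivatives form a basis of the span of all the $\psi_i''$. After subtracting an affine function, scaling and renumbering, (7) holds with $\psi_1'',\dots,\psi_k''$ linearly independent and $|c_i|\le|c_1|=1$.

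Both $q_j$ and $1/q_j$ are moderate on $[0,1]$. For $1/q_j$ we use the root separation bound: distinct complex roots of a nonzero rational polynomial of dense encoding length $\lambda$ are at distance at least $2^{-\lambda^{O(1)}}$ [20, Chapter 10]. Apply it to $y(1-y)q_j(y)$. It separates each real root of $q_j$ from $0$ and $1$, and each nonreal root from its conjugate. So every root of $q_j$ is at distance at least $2^{-L^{O(1)}}$ from $[0,1]$. Factoring $q_j$ over $\mathbb C$ gives the claim.

**Proposition 7.** *For the normalized function (7), there are a polynomial positive integer $m$, a moderate $M>0$ and a division of $(0,1)$ into polynomially many intervals such that, on each interval $I$:*

(i) *$\sup_Iq_j\le\frac{17}{16}\inf_Iq_j$ for all $j$;*

(ii) *$|f''(y)|\ge\rho(y)^m/M$, where $\rho(y)$ is the distance from $y$ to the nearer end of $I$.*

**Proof.** Put $Q=y\prod_jq_j$. Then $\psi_i^{(l)}=\psi_iP_{il}/Q^l$, where $P_{i1}=Q\psi_i'/\psi_i$ is a polynomial and

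$$P_{i,l+1}=P_{il}P_{i1}+P_{il}'Q-lP_{il}Q'.$$

For $l\le2k+2$, the $P_{il}$ have rational coefficients, polynomial degree and polynomial encoding length. Hence, for $2\le l\le k+2$, the Wronskian of a linearly independent subfamily of $\psi_1^{(l)},\dots,\psi_k^{(l)}$ has the form

$$\Big(\prod_i\psi_i\Big)\frac{P}{Q^{\nu}}. \tag{8}$$

Here the product runs over the subfamily, the exponent $\nu$ is polynomial, and $P$ is a nonzero rational polynomial of polynomial degree and encoding length.

Let $\varphi=f''$. For $0\le l\le k$, write $\varphi^{(l)}$ as a combination of a linearly independent subfamily of the $\psi_i^{(l+2)}$. By (8), the initial Wronskians of that subfamily have polynomially many zeros in $(0,1)$. Pólya's criterion applies between these zeros. Thus $\varphi^{(l)}$ either vanishes identically or has polynomially many distinct zeros.

Let $W$ be the Wronskian of $\psi_1'',\dots,\psi_k''$, and let $P$ be its polynomial in (8). Cut $(0,1)$ at the following points:

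- the zeros of those among $\varphi,\dots,\varphi^{(k)}$ that do not vanish identically;
- the real parts of the complex roots of $P$;
- the points where a nonconstant $q_j$ equals an integer power of $17/16$.

Since $q_j$ and $1/q_j$ are moderate, there are polynomially many cuts. Property (i) holds on every resulting interval $I$.

Let $\xi\in I$. Then $\rho(\xi)\le\xi<1$, and every root of $P$ is at distance at least $\rho(\xi)$ from $\xi$. Factoring $P$ in (8) gives $|W(\xi)|\ge\rho(\xi)^{m_1}/M_1$, with $m_1$ polynomial and $M_1$ moderate. Since $|c_1|=1$, replacing $\psi_1''$ by $\varphi$ does not change $|W|$. Every entry in the other columns is at most a moderate multiple of $\rho(\xi)^{-k-1}$ in absolute value. Expanding the determinant gives

$$\max_{0\le l<k}|\varphi^{(l)}(\xi)|\ge\rho(\xi)^{m_2}/M_2, \tag{9}$$

with $m_2$ polynomial and $M_2$ moderate.

None of $\varphi,\dots,\varphi^{(k)}$ changes sign on $I$, so $|\varphi^{(l)}|$ is monotone for $l<k$. Suppose that $1\le l<k$ and $[\xi-\eta,\xi+\eta]\subset I$. On one half of this segment, $|\varphi^{(l)}|\ge|\varphi^{(l)}(\xi)|$. Over that half, $\varphi^{(l-1)}$ changes by at least $\eta|\varphi^{(l)}(\xi)|$ without changing sign. Hence some $\xi'$ satisfies

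$$|\xi'-\xi|\le\eta,\qquad|\varphi^{(l-1)}(\xi')|\ge\eta\,|\varphi^{(l)}(\xi)|. \tag{10}$$

Now fix $y\in I$. Choose $\xi$ at distance $\rho(y)/2$ from $y$, on a side where $|\varphi|\le|\varphi(y)|$. Put $\eta=\rho(y)/(4k)$. For any $l<k$, applying (10) $l$ times moves at most $\rho(y)/4$ away from $\xi$, so we stay in $I$ and on the same side of $y$. Therefore $|\varphi(y)|\ge\eta^l|\varphi^{(l)}(\xi)|$ for all $l<k$. Together with (9) and $\rho(\xi)\ge\rho(y)/2$, this proves (ii). $\square$

### 4.3. Conic quadratic representation

**Proof of Theorem 2.** Let $I$ be an interval of Proposition 7. By (ii), $f''$ has constant sign on $I$. If the sign is negative, $I$ needs no blocks. Otherwise cut $I$ at its midpoint. Let $J$ be one half, let $\alpha$ be the end that it shares with $I$, and put $z=|y-\alpha|$. On $J$ the variable $z$ is a translate or a reflection of $y$, and

$$0<z=\rho(y)\le y<1,\qquad f''\ge z^m/M. \tag{11}$$

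We show that polynomially many blocks certify $D_f$ on $J$.

Put $\mu=m+2$ and $\theta_j=q_j(y)/q_j(\alpha)-1$. By (i), $|\theta_j|\le1/16$ on $J$. Since $\theta_j(\alpha)=0$, both $\theta_j$ and $\theta_j/z$ are polynomials in $y$ on $J$, with moderate coefficients. We have

$$f=\sum_i\tilde c_i\,y^{\pi_i}\prod_j(1+\theta_j)^{p_{ij}},\qquad\tilde c_i=c_i\prod_jq_j(\alpha)^{p_{ij}},$$

and the $\tilde c_i$ are moderate.

Let $N\ge\mu+2$ be an integer, to be fixed later. For each exponent $p=p_{ij}$, define $T_p$ and $R_p$ by

$$T_p(\theta)=\sum_{l<N}\binom pl\theta^l,\qquad(1+\theta)^p=T_p(\theta)+2^{-N}\theta^{\mu+2}R_p(\theta).$$

Cauchy's estimate on the circle $|\theta|=1/2$ gives $|\binom pl|\le2^{L+l}$. On the complex disc $|\theta|\le1/4$ it follows that

$$|(1+\theta)^p|\le2^L,\qquad|T_p(\theta)|\le2^{L+1},\qquad|R_p(\theta)|\le2^{L+1}4^{\mu+2}.$$

By Cauchy's estimate again, these three functions and their first two derivatives have moderate bounds on $(-1/8,1/8)$ that do not depend on $N$. In the variable $1+\theta$, each of the three is a ratio as in Theorem 1, with exponents in $\{p,0,1,\dots,N\}$. By Proposition 5(a), each is controlled on $(-1/8,1/8)$ by $(L+N)^{O(1)}$ blocks, with a moderate constant independent of $N$.

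Define the signomial

$$S=\sum_i\tilde c_i\,y^{\pi_i}\prod_jT_{p_{ij}}(\theta_j).$$

Replacing the factors one at a time gives $f-S=z^\mu g$, where

$$g=2^{-N}\sum_{i,j}\tilde c_i\,\big(z^2y^{\pi_i}\big)\Big(\frac{\theta_j}{z}\Big)^{\mu+2}R_{p_{ij}}(\theta_j)\prod_{j'<j}(1+\theta_{j'})^{p_{ij'}}\prod_{j'>j}T_{p_{ij'}}(\theta_{j'}). \tag{12}$$

The function $z^2y^{\pi_i}$ is a signomial in $y$ with at most three terms. It and its first two derivatives are moderate on $J$, because $z\le y<1$ and $\pi_i\ge0$. Proposition 5(a) controls it, and also the polynomials $\theta_j$ and $(\theta_j/z)^{\mu+2}$, with moderate constants. Part (c) then controls the remaining factors in (12), and parts (d) and (b) control the products and their sum. Only polynomially many products and sums are taken, and their number does not depend on $N$. Thus $(L+N)^{O(1)}$ blocks control $g$ with constant

$$\varepsilon=2^{-N}M',$$

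where $M'$ is moderate and independent of $N$.

Choose a polynomial $N\ge\mu+2$ such that $6\mu^2\varepsilon\le1/M$. Let $F$ be the function of Proposition 6. Then polynomially many blocks certify $D_F$, and (11) gives

$$F''\le6\mu^2\varepsilon z^m\le f''.$$

Hence

$$f-F=S-\varepsilon z^\mu-2\varepsilon z^{\mu+1}$$

is convex on $J$. It is a signomial in $y$ with polynomially many terms. Its exponents are nonnegative, with moderate numerators over a moderate common denominator. By Proposition 4, polynomially many blocks certify $D_{f-F}$. The union of the two sets of blocks certifies $D_f=D_F+D_{f-F}$.

There are polynomially many intervals in all, so Proposition 1 completes the proof. $\square$

Consequently, the assignment problem of Section 2 has a mixed 0–1 conic quadratic reformulation of polynomial size, measured as in Theorems 1 and 2, whenever each compression cost is convex and belongs to one of the two classes. The reformulation uses no additional binary variables, and its continuous relaxation enforces the convex hull for every machine-job pair.

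The coefficients of our formulations depend on the cut points, which are in general irrational. We do not claim that they can be computed exactly in polynomial time. We have not optimized the degrees of the polynomial bounds, and we do not know whether the dependence on $\max|p_{ij}|$ in Theorem 2 can be made polylogarithmic.
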